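# On the Capacity of Mismatched Oblivious Relaying with Interleaved Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-alphabet information bottleneck channel whose decoder uses a fixed metric. For independent random codewords, Dikshtein, Weinberger and Shamai obtained the largest LM rate over the test channels that satisfy the link constraint. We allow every relay map and every permutation-invariant codebook ensemble, that is, any code followed by a random interleaver hidden from the relay. We prove that the capacity is the largest fixed-composition mismatch capacity of the channel followed by such a test channel, when both capacities are defined along infinitely many blocklengths. On alphabets of size $2^b$, the capacity can be at least $(b-1)/2$ while the optimized LM formula is at most $2\log b+7$. We also give a single-letter upper bound with an exponential strong converse. For a binary reconstruction alphabet and a positive metric, this bound is the capacity for every channel, input composition and link rate. In that case we also find the exact strong converse exponent, provided the composition is free and the capacity is positive.

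## I. Introduction

This paper concerns a transmitter that reaches its receiver only through a relay. The relay sees the codeword through a discrete memoryless channel (DMC) $W$, does not know the codebook, and forwards $B$ bits per channel use [1]. Under optimal decoding, the capacity is given by the information bottleneck (IB) problem [2].

Dikshtein, Weinberger and Shamai [3] asked what happens when the decoder must maximize a fixed product metric $V$ between the codeword and the relay's reconstruction. Their main theorem gives the random-coding rate $R_{\rm LM}(B)=\max_P R_{\rm LM}(P,B)$, where
$$R_{\rm LM}(P,B)=\max_{K:\ I(Y;Z)\le B} I_{\rm LM}(P,WK). \tag{1}$$
Here $(X,Y,Z)\sim P\times W\times K$, and $WK$ is the cascade from $X$ to $Z$. The LM rate $I_{\rm LM}(P,T)$ is the least mutual information among joint laws that have the marginals of $P\times T$ and at least its expectation of $\log V$ [4]. The tightness claim in [3] concerns independent codewords and a random compression codebook. General converse bounds, and the role of the mismatch capacity of the end-to-end channel, are left there as open directions.

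Obliviousness does not require independent codewords. Suppose that an arbitrary constant-composition code is passed through a random interleaver unknown to the relay. The relay's input then has exactly the law it has under constant-composition random coding. We optimize over all interleaved codes and all relay maps.

In Sec. II, we show that the capacity is obtained from (1) by replacing the LM rate with the mismatch capacity at composition $P$. Both capacities are taken along infinitely many blocklengths, and the characterization is not single-letter in general. We then give a single-letter upper bound, and two examples in which the capacity exceeds (1) even after $P$ and $K$ are optimized. In Sec. III, we show that the upper bound is tight for a binary reconstruction alphabet and a positive metric. Sec. IV concludes, and the proofs are in the appendices.

*Related Work:* Wu and Joudeh [5] derived error exponents for oblivious relaying and recovered the achievability of (1). An algorithm for computing (1) appears in [6], and finite-blocklength bounds without mismatch appear in [7]. We know of no earlier rate above (1) for this channel.

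Without a relay, the LM rate can be improved by product alphabets [8], parallel codebooks [9] and superposition coding [10], [11]. Single-letter upper bounds appear in [12], [13], and processing before a mismatched decoder, without a rate limit, is studied in [14].

Several of our tools come from earlier work.

- The relay uses the type-based channel simulation of [15], with the interleaver as common randomness.
- Balakirsky [16] compared a DMC with a channel that is uniform on a conditional type class; see [17] for the status of that paper. Our comparison modifies the code and uses none of its claims.
- Our upper bound uses the symmetry between pairs of codewords, as in [13]. We do not claim that it improves the point-to-point bounds there.
- The exponent has the Dueck–Körner form [18], and its relay terms also occur in [5].
- Theorem 3 adapts a Ramsey-graph construction from zero-error theory [19].
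- The code for Theorem 4 is a multilayer superposition code. Its layers are chosen by pooling adjacent violators [20], in an order set by a variant of sticky-particle dynamics [21].

## II. Information Bottleneck Channel with Interleaved Codes

### A. Discrete Memoryless Channels

Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite sets, let $W(y|x)$ be a DMC, and let $V(z|x)\ge0$ be a metric. An $(n,M,L)$ *code* consists of:

- a random codebook $(\mathbf x(1),\dots,\mathbf x(M))$ in $\mathcal X^n$, whose joint law is unchanged when the same permutation of coordinates is applied to all codewords;
- a relay map $\psi:\mathcal Y^n\to\mathcal Z^n$ that takes at most $L$ values and does not depend on the realization of the codebook.

The message $m$ is uniform. Given $\mathbf z=\psi(\mathbf y)$, decoding is correct if $m$ is the unique maximizer of $V^n(\mathbf z|\mathbf x(m))=\prod_iV(z_i|x_i(m))$. The error probability $P_e$ is averaged over the message, the codebook and the channel. Randomizing the relay cannot help, since its randomness can be fixed by averaging.

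This class contains the i.i.d. and constant-composition ensembles of [1], [3], [5]. It does not cover a time-sharing sequence disclosed to the relay, as in [22].

**Definition 1.** A rate $R$ is *achievable* at link rate $B$ if there are codes, along an infinite set of blocklengths, with
$$\liminf \tfrac1n\log M\ge R,\qquad \limsup\tfrac1n\log L\le B,\qquad P_e\to0 .$$
The *capacity* $C(B)$ is the supremum of achievable rates. We write $C(P,B)$ when all codewords must have a common type $P_n\to P$. For a DMC $T$ from $\mathcal X$ to $\mathcal Z$, the *mismatch capacity at composition $P$*, denoted $C_{\rm M}(P,T)$, is defined in the same way, with deterministic codes and no relay.

Each supremum is attained, by a diagonal argument. Let $\mathcal K(P,B)$ be the set of channels $K$ from $\mathcal Y$ to $\mathcal Z$ with $I(Y;Z)\le B$ under $P\times W\times K$. Our main result is the following.

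**Theorem 1.** *For all $W,V,P$ and $B\ge0$, the capacities of Definition 1 satisfy*
$$C(P,B)=\max_{K\in\mathcal K(P,B)}C_{\rm M}(P,WK),\qquad C(B)=\max_P C(P,B). \tag{2}$$

*Proof:* Achievability is proved in App. B, and the converse in App. C. ∎

Thus no relay does better than one that imitates a memoryless test channel, whatever the structure of the code. Every fixed-composition bound on the mismatch capacity now gives a bound for the relay problem. In particular, $C_{\rm M}\ge I_{\rm LM}$ recovers the achievability of (1).

*Remark 1.* If good codes are required at all large blocklengths on both sides of (2), the achievability proof is unchanged. The converse passes to a subsequence, so we claim equality only under Definition 1. Theorems 2–4 hold under either convention.

### B. A Single-Letter Upper Bound

Let $\Phi$ be the set of maps $\phi:\mathcal X\to\mathcal Z$ such that, for all $x,x'$,
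$$V(\phi(x)|x)\,V(\phi(x')|x')\le V(\phi(x')|x)\,V(\phi(x)|x'). \tag{3}$$
Let $\mathcal A$ be the convex hull of these maps, viewed as deterministic channels. For a law $Q$ on $\mathcal X\times\mathcal Y\times\mathcal Z$, define
$$\begin{aligned}
\Lambda(Q_{XZ})&=\min_{A\in\mathcal A}D(Q_{Z|X}\|A\,|\,Q_X),\\
F_B(Q)&=D(Q_{Y|X}\|W\,|\,Q_X)+I_Q(X;Z|Y)+|I_Q(Y;Z)-B|^+,\\
E(R,B)&=\min_Q\big\{F_B(Q)+|R-\Lambda(Q_{XZ})|^+\big\}.
\end{aligned}$$

**Theorem 2.** *Every $(n,M,L)$ code satisfies*
$$1-P_e\le (n+1)^{3|\mathcal X||\mathcal Y||\mathcal Z|}\;2^{-nE(\frac1n\log M,\ \frac1n\log L)}. \tag{4}$$
*Moreover,*
$$C(P,B)\le \overline C(P,B):=\max_{K\in\mathcal K(P,B)}\Lambda(P\times WK). \tag{5}$$
*The probability of correct decoding decays exponentially at rates above $\overline C(P,B)$ when the composition tends to $P$, and at rates above $\max_P\overline C(P,B)$ when it is free.*

*Proof:* See App. D. ∎

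Constant maps belong to $\Phi$, so $\Lambda\le I(X;Z)$. Interleaved codes therefore never exceed the matched IB capacity.

### C. Example: A Quaternary Channel

We first show that the gain of parallel codebooks [9] can survive optimization of the relay. Let all alphabets be $\{0,1\}^2$, and let $W$ consist of two independent binary symmetric channels (BSCs) with crossover probability $p\in(0,\frac12)$. Let
$$\log V(z|x)=2\cdot\mathbf 1\{z_1=x_1\}+\mathbf 1\{z_2=x_2\}.$$

Take $P$ uniform, and let $K$ consist of two BSCs with crossover probability $\alpha<\frac12$. On a product of two independent random binary codes, $V$ performs maximum-likelihood decoding of each factor. Keeping the codewords of one nearly uniform type costs no rate. Theorem 1 gives
$$C\big(2-2h(\alpha)\big)\ge 2-2h(p+\alpha-2p\alpha), \tag{6}$$
and hence $C(2)=2-2h(p)$.

Suppose that $R_{\rm LM}(2)=C(2)$. The LM rate is continuous in $(P,T)$ for a positive metric [8], so some pair $(P,K)$ has
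$$I_{\rm LM}=I(X;Z)=I(X;Y)=2-2h(p).$$
Then $P$ is uniform. The four posteriors of $X$ given $Y$ are distinct, so equality in data processing forces $K$ to be a permutation. The positive channel $T=WK$ solves the LM minimization, whose optimality conditions give
$$\log T(z|x)=s\log V(z|x)+a(x)+b(z)$$
for some $s,a,b$. Center the rows and columns on both sides. The left matrix has two equal nonzero singular values. The right matrix is zero or has nonzero singular values in ratio $2:1$. This is a contradiction.

Since $R_{\rm LM}(B)\le R_{\rm LM}(2)<C(2)$, (6) shows that $C(B)>R_{\rm LM}(B)$ for all $B$ close enough to $2$.

### D. Example: An Exponential Gap

**Theorem 3.** *For every integer $b\ge1$, there are a noiseless channel with $|\mathcal X|=|\mathcal Y|=|\mathcal Z|=2^b$ and a metric with values in $\{1,2\}$ such that*
$$C(B)\ge\frac{B-1}{2}\quad\text{for }B=1,\dots,b,\qquad R_{\rm LM}(B)\le 2\log b+7\quad\text{for all }B .$$

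*Proof:* See App. E. ∎

## III. Information Bottleneck Channel with Binary Reconstruction

### A. Capacity and Strong Converse Exponent

Let $\mathcal Z=\{0,1\}$ and $V>0$, with $\mathcal X$, $\mathcal Y$ and $W$ arbitrary. Put
$$f(x)=\log\frac{V(1|x)}{V(0|x)},\qquad \mathcal G=\{g:\mathcal X\to[0,1]\ :\ f(x)<f(x')\Rightarrow g(x)\ge g(x')\}.$$
For a test channel $K$, let $\tau_K(x)=WK(1|x)$. Write $D_2$ for binary divergence.

**Theorem 4.** *Let $\mathcal Z=\{0,1\}$ and $V>0$. For all $W$, $P$ and $B\ge0$,*
$$C(P,B)=\overline C(P,B)=\max_{K\in\mathcal K(P,B)}\ \min_{g\in\mathcal G}\ \sum_xP(x)\,D_2\big(\tau_K(x)\,\|\,g(x)\big). \tag{7}$$
*If $0<C(B)<R$, the largest probability of correct decoding of an $(n,\lceil2^{nR}\rceil,\lfloor2^{nB}\rfloor)$ code is $2^{-nE(R,B)+o(n)}$.*

*Proof:* See App. F. ∎

The capacity (7) depends on the metric only through the order that $f$ induces on the input letters.

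*Remark 2.* If $f$ is injective and $P$ is free, then $C(B)$ lies between $R_{\rm LM}(B)$ and its upper concave envelope. To see this, fix $K$ and write $P$ as a mixture of laws on at most two letters, all inducing the same law of $Z$. Both $I(X;Z)$ and $I(Y;Z)$ are averages over this mixture. For each component, $I_{\rm LM}=I(X;Z)$ after the labels of $Z$ are exchanged if necessary [8]. Now use $\Lambda\le I(X;Z)$. Thus, for these metrics, the formula of [3] is optimal among all interleaved codes wherever it meets its concave envelope.

### B. Example: A Binary Relay Observation

For a prescribed composition, (1) and (7) can differ sharply. Let $P$ be uniform on $\{0,1,2\}$, let $f(x)=x$, and let $Y$ be $\mathbf 1\{X=1\}$ observed through a BSC with crossover probability $p<\frac12$.

Every $K$ gives $\tau_K=(\alpha,\beta,\alpha)$ for some $\alpha,\beta$. Hence $Z$ and $f(X)$ are uncorrelated, the product law is feasible in the LM minimization, and $R_{\rm LM}(P,B)=0$ for all $B$. The inner minimum in (7), however, is
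$$\frac23\Big[h\Big(\frac{\alpha+\beta}2\Big)-\frac{h(\alpha)+h(\beta)}2\Big].$$
So $C(P,B)>0$ for every $B>0$, and $C(P,B)=\frac23(1-h(p))$ for $B\ge h(\frac{1+p}3)$.

In contrast, suppose that $\mathcal Y$ is binary, $f$ is injective, and $W(1|x)$ is nondecreasing in $f(x)$. After relabeling $Z$ if necessary, $\tau_K$ is also nondecreasing. Chebyshev's association inequality then shows that a constant $g$ is optimal. Thus $C(P,B)=\max_{K\in\mathcal K(P,B)}I(X;Z)$ for all $P$ and $B$.

## IV. Summary and Outlook

For interleaved codes, we reduced oblivious relaying with a mismatched decoder to point-to-point mismatched decoding at a fixed composition. The capacity can be exponentially larger than the rate of independent random codewords. It has a single-letter form when the reconstruction is binary and the metric is positive.

We have not decided whether $C(B)>R_{\rm LM}(B)$ can occur for binary reconstruction once $P$ is optimized. It would also be useful to prove (2) with good codes required at all large blocklengths, and to treat ensembles that disclose part of their structure to the relay.

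## Appendix A: Notation and Preliminaries

Logarithms are to base 2, $h$ is binary entropy, and $|t|^+=\max(t,0)$. For a joint type $Q$, the *shell* $\mathcal T_Q(\mathbf x)$ is the set of $\mathbf z$ such that $(\mathbf x,\mathbf z)$ has type $Q_{XZ}$.

We use the standard type estimates [23, Ch. 2]. On a joint alphabet of size $a$ there are at most $(n+1)^a$ types. A (conditional) type class with (conditional) entropy $H$ has size between $(n+1)^{-a}2^{nH}$ and $2^{nH}$.

We also use type covering [5, Lemma 1]. For each joint type $S$ on $\mathcal Y\times\mathcal Z$, there is a map $\psi_S$ on the type class of $S_Y$ such that $(\mathbf y,\psi_S(\mathbf y))$ always has type $S$. It takes at most $2^{nI_S(Y;Z)+O(\log n)}$ values, uniformly in $S$. Indeed, $\lceil n|\mathcal Y|(n+1)^{|\mathcal Y||\mathcal Z|}2^{nI_S(Y;Z)}\rceil$ random words of type $S_Z$ leave some $\mathbf y$ uncovered with probability at most $|\mathcal Y|^ne^{-n|\mathcal Y|}<1$.

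The function $F_B$ is lower semicontinuous, and $F_B\le F_{B'}+|B'-B|^+$. It vanishes exactly on the laws $P\times W\times K$ with $K\in\mathcal K(P,B)$.

Every admissible codebook has the law of $\Pi\mathcal C_0$, where $\Pi$ is a uniform permutation independent of a random codebook $\mathcal C_0$. Conversely, every such $\Pi\mathcal C_0$ is admissible. Put $\tilde{\mathbf Y}=\Pi^{-1}\mathbf Y$ and $\tilde{\mathbf Z}=\Pi^{-1}\mathbf Z$. Decoding $\Pi\mathcal C_0$ from $\mathbf Z$ is the same as decoding $\mathcal C_0$ from $\tilde{\mathbf Z}$.

**Lemma 1.** *Fix a relay with at most $L$ values, and put $B_n=\frac1n\log L$. Transmit $\Pi\mathbf x$, and let $J$ be the joint type of $(\mathbf x,\tilde{\mathbf Y},\tilde{\mathbf Z})$. Then $p(Q)=\Pr\{J=Q\}$ is the same for all $\mathbf x$ of type $Q_X$. Given $J=Q$, the word $\tilde{\mathbf Z}$ is uniform on $\mathcal T_Q(\mathbf x)$. Finally,*
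$$p(Q)\le(n+1)^{|\mathcal X|}2^{-nF_{B_n}(Q)}. \tag{8}$$

*Proof:* The type $J$ is also that of $(\Pi\mathbf x,\mathbf Y,\mathbf Z)$, and $\Pi\mathbf x$ is uniform on its type class $\mathcal T_X$. This gives the first claim.

If a permutation $\sigma$ fixes $\mathbf x$, replacing $\Pi$ by $\Pi\sigma$ preserves the channel input and $J$, and replaces $\tilde{\mathbf Z}$ by $\sigma^{-1}\tilde{\mathbf Z}$. These permutations act transitively on the shell, which gives the second claim.

Let $N_Q$ count the $\mathbf y$ for which $(\mathbf y,\psi(\mathbf y))$ has type $Q_{YZ}$. Each such pair is completed to type $Q$ by the same number $|\mathcal T_{X|YZ}|$ of inputs. Hence
$$p(Q)=N_Q\,\frac{|\mathcal T_{X|YZ}|}{|\mathcal T_X|}\,2^{n\mathbb E_Q\log W(Y|X)}. \tag{9}$$
Now $N_Q\le\min\{2^{nH_Q(Y)},L2^{nH_Q(Y|Z)}\}$, and
$$H_Q(Y)+H_Q(X|Y,Z)-H_Q(X)+\mathbb E_Q\log W=-D(Q_{Y|X}\|W|Q_X)-I_Q(X;Z|Y).$$
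The type estimates give (8). ∎

## Appendix B: Proof of Achievability for Theorem 1

Fix $K\in\mathcal K(P,B)$. Take codes $c_n$ of type $P_n\to P$ that achieve $C_{\rm M}(P,WK)$, and use the codebook $\Pi c_n$.

Consider first a randomized relay without a rate limit. Given $\mathbf y$, it draws $\mathbf z'\sim K^n(\cdot|\mathbf y)$, computes the joint type $S$ of $(\mathbf y,\mathbf z')$, and outputs $\psi_S(\mathbf y)$.

Fix a codeword $\mathbf x$ of $c_n$. The word $\tilde{\mathbf Y}$ has law $W^n(\cdot|\mathbf x)$ and is independent of $\Pi$. The conditional law of $S$ depends only on the type of $\mathbf Y$, so $(\tilde{\mathbf Y},S)$ is independent of $\Pi$. Given this pair, the law of
$$\tilde{\mathbf Z}=\Pi^{-1}\psi_S(\Pi\tilde{\mathbf Y})$$
is invariant under the permutations fixing $\tilde{\mathbf Y}$. It is therefore uniform on the words having joint type $S$ with $\tilde{\mathbf Y}$.

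The output of $K^n$ has the same law of the joint type and the same conditional uniformity. Hence $\tilde{\mathbf Z}\sim(WK)^n(\cdot|\mathbf x)$, and the error probability vanishes.

By the law of large numbers, there is a sequence $\delta_n\to0$ with $\Pr\{I_S(Y;Z)>B+\delta_n\}\to0$. On this event, let the relay output one fixed word instead. The error probability still vanishes, and the relay uses at most $2^{n(B+\delta_n)+O(\log n)}$ words. Fixing its randomness completes the proof. ∎

## Appendix C: Proof of the Converse for Theorem 1

Lemma 1 leads to a code that is reliable when the output is uniform on a shell. The joint type may converge arbitrarily slowly, so a change of measure to the limiting DMC could cost more than the error probability allows. We use a coupling and shorten the code instead.

**Lemma 2.** *Let joint types $Q_n$ on $\mathcal X\times\mathcal Z$ converge to $P\times T$. Suppose that codes with $M_n$ words of type $Q_{n,X}$ have vanishing error probability when the output is uniform on $\mathcal T_{Q_n}(\mathbf x)$. Then $C_{\rm M}(P,T)\ge\liminf\frac1n\log M_n$.*

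*Proof:*

*a) Coupling.* Order $\mathcal Z$ as $1,2,\dots$. For $a\in\operatorname{supp}P$, let $\theta_a:[0,1)\to\mathcal Z$ be the quantile function of $T(\cdot|a)$. The breakpoints of all these functions cut $[0,1)$ into finitely many intervals.

Fix $\eta\in(0,\frac14)$, and remove a fraction $\eta/2$ from each end of every interval. The remaining set $G$ has measure $1-\eta$ and lies at some distance $\rho>0$ from all breakpoints, including $0$ and $1$. Every interval loses the same fraction. Consequently, if $\xi$ is uniform on $G$, then $\theta_a(\xi)$ has law exactly $T(\cdot|a)$.

Let $\xi_1,\dots,\xi_n$ be i.i.d. uniform on $[0,1)$ and independent of the message. Given the codeword $\mathbf x$, sort the positions carrying each letter $a$ by their values $\xi_i$. Assign output $1$ to the first $nQ_n(a,1)$ of them, output $2$ to the next $nQ_n(a,2)$, and so on. The resulting word $\mathbf Z$ is uniform on $\mathcal T_{Q_n}(\mathbf x)$.

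For $a\in\operatorname{supp}P$, the Glivenko–Cantelli theorem shows that, with probability tending to one, every normalized rank is within $\rho/2$ of its $\xi_i$. This holds uniformly over codewords, since they share a type. The cumulative sums of $Q_n(\cdot|a)$ are eventually within $\rho/4$ of those of $T(\cdot|a)$. Thus, with probability tending to one,
$$Z_i=\theta_{x_i}(\xi_i)\quad\text{whenever }\xi_i\in G\text{ and }P(x_i)>0. \tag{10}$$
Let $\mathcal E$ be the event that decoding fails or (10) fails. Then $\epsilon_n=\Pr\{\mathcal E\}\to0$.

*b) Shortening.* The set $S=\{i:\xi_i\notin G\}$ is independent of the message, and $\Pr\{|S|\le2\eta n\}\ge\frac12$. Fix a value $s$ with $|s|\le2\eta n$ and $\Pr\{\mathcal E\mid S=s\}\le2\epsilon_n$.

Classify the messages by the list of pairs $(i,x_i)$ for which $i\in s$ or $P(x_i)=0$. Only $o(n)$ positions have $P(x_i)=0$, so the number of classes is
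$$N\le2^{2\eta n\log|\mathcal X|+o(n)}.$$
The classes with at least $M_n/(2N)$ messages contain at least half of all messages. Given $S=s$, one of them therefore has conditional probability of $\mathcal E$ at most $4\epsilon_n$. Keep this class, and delete the coordinates in its list.

Under this conditioning, the remaining $\xi_i$ are i.i.d. uniform on $G$ and independent of the message. Hence $(\theta_{x_i}(\xi_i))_i$ is an output of the DMC $T$. The deleted coordinates contribute the same factor to the metric of every retained codeword. Outside $\mathcal E$, the shortened code is therefore decoded correctly from this output.

The shortened code has constant composition within $O(\eta)+o(1)$ of $P$, and length at least $(1-2\eta-o(1))n$. Its rate is at least $\frac1n\log M_n-2\eta\log|\mathcal X|-o(1)$, and its error probability is at most $4\epsilon_n$. Let $\eta\to0$ slowly. ∎

Now take relay codes that achieve a rate $R$, and write their codebooks as $\Pi\mathcal C_0$. Call a value $(c,Q)$ of $(\mathcal C_0,J)$ *regular* if $F_{B_n}(Q)\le n^{-1/2}$ and at least $M/(n+1)^{|\mathcal X|+1}$ messages of $c$ have type $Q_X$.

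By (8), the first condition fails with vanishing probability. The second fails with probability at most $1/(n+1)$. We can therefore choose regular values $(c_n,Q_n)$ whose conditional error probabilities vanish.

By Lemma 1, given such a value, the message is uniform among those of type $Q_{n,X}$, and $\tilde{\mathbf Z}$ is uniform on its shell. Discarding all other codewords cannot increase the error probability.

Pass to a subsequence on which $Q_n\to Q$. Lower semicontinuity gives $F_B(Q)=0$, so $Q=P\times W\times K$ with $K\in\mathcal K(P,B)$. If a composition was prescribed, it is this $P$. Lemma 2 gives $R\le C_{\rm M}(P,WK)$. Taking $R=C(P,B)$ or $R=C(B)$, and using App. B, proves (2) and shows that both maxima are attained. ∎

## Appendix D: Proof of Theorem 2

*a) Continuity of $\Lambda$.* The divergence defining $\Lambda$ is jointly lower semicontinuous and $\mathcal A$ is compact, so $\Lambda$ is lower semicontinuous. The channel with uniform output lies in $\mathcal A$. Mixing it into $A$ with weight $\eta$ increases the divergence by at most $-\log(1-\eta)$. Thus $\Lambda$ is also an infimum of continuous functions, indexed by the strictly positive $A\in\mathcal A$. It is therefore continuous.

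*b) Disjoint decoding events.* Fix a codebook, and let $\mathcal D_m$ be the set of outputs for which $m$ is the unique maximizer. We claim that every $A\in\mathcal A$ satisfies
$$\sum_mA^n(\mathcal D_m|\mathbf x(m))\le1. \tag{11}$$

Draw $\phi_1,\dots,\phi_n$ independently from a law on $\Phi$ that represents $A$. Put $\mathbf z(m)=(\phi_i(x_i(m)))_i$, which has law $A^n(\cdot|\mathbf x(m))$. If $\mathbf z(m)\in\mathcal D_m$ and $\mathbf z(m')\in\mathcal D_{m'}$ with $m\ne m'$, then
$$V^n(\mathbf z(m)|\mathbf x(m))\,V^n(\mathbf z(m')|\mathbf x(m'))>V^n(\mathbf z(m)|\mathbf x(m'))\,V^n(\mathbf z(m')|\mathbf x(m)).$$
This contradicts the product of (3) over the coordinates. The events $\{\mathbf z(m)\in\mathcal D_m\}$ are thus disjoint, which proves (11).

*c) Probability of correct decoding.* Fix a type $Q$, and let $A$ attain $\Lambda=\Lambda(Q_{XZ})$. Every word of $\mathcal T_Q(\mathbf x)$ has probability $2^{-n[H_Q(Z|X)+\Lambda]}$ under $A^n(\cdot|\mathbf x)$. For a codeword of type $Q_X$, it follows that
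$$\frac{|\mathcal D_m\cap\mathcal T_Q(\mathbf x(m))|}{|\mathcal T_Q(\mathbf x(m))|}\le(n+1)^{|\mathcal X||\mathcal Z|}\,2^{n\Lambda}A^n(\mathcal D_m|\mathbf x(m)).$$
By Lemma 1 and (11), for every value of $\mathcal C_0$,
$$\Pr\{\text{correct},\,J=Q\}\le p(Q)\min\big\{1,\ (n+1)^{|\mathcal X||\mathcal Z|}2^{n\Lambda}/M\big\}.$$
Applying (8) and summing over types proves (4). For codes of type $P_n$, only types with $Q_X=P_n$ occur, so the minimum in the exponent can be restricted to them.

Consider codes of asymptotic rate at least $R$ and link rate at most $B$. Suppose that this exponent tends to zero along a subsequence. Any limit point $Q$ of its minimizers has $F_B(Q)=0$ and $\Lambda(Q_{XZ})\ge R$. Hence $R\le\overline C(Q_X,B)$, where $Q_X=P$ if the composition is prescribed. At larger rates the exponent stays bounded away from zero, which proves the remaining claims. ∎

## Appendix E: Proof of Theorem 3

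*a) The metric.* Put $N=2^{b-1}$ and $k=16b$. Color the ordered pairs $(u,v)$ of distinct elements of $[N]=\{1,\dots,N\}$ with colors $1$ and $2$. Let $\Gamma_j(v)$ consist of $v$ and all $u$ for which $(u,v)$ has color $j$. Call $v$ *$j$-deficient* for a set $S\subseteq[N]$ if $|\Gamma_j(v)\cap S|<|S|/4$.

There is a coloring in which every $S$ with $|S|\ge k$ has fewer than $k$ elements of $[N]$ that are $j$-deficient for it, for each $j$. Indeed, under a uniform random coloring, the deficiency events are independent over $v$. By Hoeffding's inequality, each has probability at most $e^{-|S|/8}$. The failure probability is therefore at most
$$2\sum_{t\ge k}N^{t+k}e^{-tk/8}\le2\sum_{t\ge k}(N^2e^{-2b})^t\le 2\sum_{t\ge k}4^{-t}<1 .$$

Fix such a coloring. Let all alphabets be $\{1,2\}\times[N]$, and let $Y=X$. Set $V((j',v)|(j,u))=2$ if $j'=j$ and $u\in\Gamma_j(v)$, and set $V=1$ otherwise.

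*b) Lower bound on the capacity.* Send each message symbol $v\in[2^{B-1}]$ as the two letters $(1,v),(2,v)$, and interleave. Only $2^B$ letters occur, so the relay can forward its observation exactly.

The transmitted word has metric $2$ in every coordinate. A competing symbol $u\ne v$ lies in only one of $\Gamma_1(v)$ and $\Gamma_2(v)$, so it has metric $1$ in one coordinate. The rate $(B-1)/2$ is thus achieved without error.

*c) Upper bound on the LM rate.* We use the dual expression [4, Ch. 2]
$$I_{\rm LM}(P,T)=\sup_{s\ge0,\ \mu}\ \mathbb E\log\frac{\mu(X)V(Z|X)^s}{P(X)\sum_{x'}\mu(x')V(Z|x')^s},$$
where $\mu$ is positive on $\operatorname{supp}P$ and zero elsewhere. By Jensen's inequality, the expectation is at most
$$\log\sum_x\max_z\frac{\mu(x)V(z|x)^s}{\sum_{x'}\mu(x')V(z|x')^s}\le\log(1+\Sigma_1+\Sigma_2),$$
where, with $\mu_j=\mu(j,\cdot)$,
$$\Sigma_j=\sum_{u:\,\mu_j(u)>0}\ \max_{v:\,u\in\Gamma_j(v)}\frac{\mu_j(u)}{\mu_j(\Gamma_j(v))}.$$
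The term $1$ accounts for pairs with $V(z|x)=1$, whose ratio is at most $\mu(x)/\mu(\mathcal X)$.

Fix $j$, and choose a maximizer $v(u)$ for each term. Sort $[N]$ by decreasing $\mu_j$. For each $i\ge0$ with $2^ik<N$, let $S_i$ contain the first $2^ik$ elements. There are at most $b$ such sets, so at most $bk$ elements $v$ are $j$-deficient for at least one of them. Split the terms of $\Sigma_j$ into three groups.

- The first $k$ terms contribute at most $k$.
- Terms sharing one value of $v(u)$ sum to at most $1$. Those with a deficient $v(u)$ therefore contribute at most $bk$.
- Any remaining $u$ has rank in $(2^ik,2^{i+1}k]$ for some $i$, and $\mu_j(\Gamma_j(v(u)))\ge\frac14 2^ik\,\mu_j(u)$. Each $i$ thus contributes at most $4$.

Hence $1+\Sigma_1+\Sigma_2\le1+2(k+bk+4b)\le73b^2$. This gives $I_{\rm LM}(P,T)\le2\log b+7$ for every $P$ and $T$. ∎

## Appendix F: Proof of Theorem 4

For binary $\mathcal Z$ and $V>0$, condition (3) reads
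$$(\phi(x)-\phi(x'))(f(x)-f(x'))\le0.$$
Every $g\in\mathcal G$ is the average of the maps $\mathbf 1\{t<g(\cdot)\}\in\Phi$ over $t\in[0,1)$. Thus $\mathcal A$ is identified with $\mathcal G$, and Theorem 2 gives both converse statements. Both direct statements follow from the next lemma.

**Lemma 3.** *Let $0<\tau(x)=T(1|x)<1$ on $\operatorname{supp}P$, and let $0<R<\Lambda(P\times T)$. Let $P_n\to P$ be types with the same support as $P$. Consider any sequence of channels under which, for inputs of type $P_n$, the joint input-output type tends in probability to $P\times T$, uniformly over inputs. Then there are codes of type $P_n$ and rate at least $R$, for all large $n$, whose error probability under $V$ vanishes.*

*Proof:*

*a) Decomposition of the metric.* We maintain an ordered partition $S_1,S_2,\dots$ of $\operatorname{supp}P$, together with numbers $r(S_1)\le r(S_2)\le\cdots$. For a block $S$, put
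$$\tau(S)=\Pr\{Z=1\mid X\in S\},\qquad \lambda(S)=\log\frac{\tau(S)}{1-\tau(S)}.$$

Start with singletons and $r=f$. Order letters with equal $f$ by nonincreasing $\tau$. Stop if $\tau(S_j)$ is nonincreasing in $j$. Otherwise, let
$$c=\min_{j:\ \lambda(S_{j+1})>\lambda(S_j)}\frac{r(S_{j+1})-r(S_j)}{\lambda(S_{j+1})-\lambda(S_j)}\ \ge0,$$
and replace every $r(S_j)$ by $r(S_j)-c\lambda(S_j)$. The values of $r$ remain nondecreasing, and a minimizing pair now has equal values. Merge one such pair, give it that common value, and repeat.

Suppose the procedure stops after $d$ steps. Number the partitions backwards, and let $U_\ell(x)$ be the block containing $x$. Thus $U_d=X$, the final partition is $U_0$, and $U_\ell$ refines $U_{\ell-1}$. Let $c_\ell$ be the constant used at partition $U_\ell$. Then
$$f(x)=\sum_{\ell=1}^dc_\ell\,\lambda(U_\ell(x))+r(U_0(x)). \tag{12}$$

The function $g(x)=\tau(U_0(x))$ satisfies the constraints of $\mathcal G$ on $\operatorname{supp}P$. Extend it to any other $x$ by its largest value on support letters with larger $f$, or by $0$ if there are none. The extension lies in $\mathcal G$, so
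$$\Lambda(P\times T)\le\sum_xP(x)D_2(\tau(x)\|g(x))=I(X;Z|U_0). \tag{13}$$

In particular, $d\ge1$. The initial ordering of ties ensures that $c_d>0$. Each merge joins blocks with different $\tau$, so $I(U_\ell;Z|U_{\ell-1})>0$ for every $\ell$.

Since $\log V(z|x)=\log V(0|x)+zf(x)$ and $\log P_{Z|U_\ell}(z|S)=\log(1-\tau(S))+z\lambda(S)$, (12) gives
$$\log V(z|x)=\sum_{\ell=1}^dc_\ell\log P_{Z|U_\ell}(z|U_\ell(x))+a(x)+z\,r(U_0(x)) \tag{14}$$
for some function $a$.

*b) Codebook generation.* By (13), choose $\delta>0$ with $(1-\delta)I(X;Z|U_0)\ge R$. We build a tree of depth $d$. Its nodes at depth $\ell$ are sequences having the type of $U_\ell$ under $P_n$.

Fix the root $\mathbf u_0$. Give each node at depth $\ell-1$ exactly
$$\big\lceil2^{n(1-\delta)I(U_\ell;Z|U_{\ell-1})}\big\rceil$$
children, drawn independently and uniformly from its refinements of the required type. The leaves are the codewords. By the chain rule, the rate is at least $R$.

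All leaves have type $P_n$ and refine $\mathbf u_0$. The last two terms of (14), summed over coordinates, are therefore the same for all codewords.

*c) Analysis of the error probability.* Let $\mathbf u_0,\dots,\mathbf u_d$ be the transmitted path. Fix $1\le j\le\ell\le d$, and put
$$I_{j\ell}=I(U_\ell;Z|U_{j-1})>0,\qquad \kappa(\mathbf u)=\prod_i\frac{P_{Z|U_\ell}(z_i|u_i)}{P_{Z|U_{j-1}}(z_i|u_{j-1,i})}.$$
By the assumption on the channel, $\frac1n\log\kappa(\mathbf u_\ell)\to I_{j\ell}$ in probability.

At most $2^{n(1-\delta)I_{j\ell}+d}$ nodes at depth $\ell$ have paths that first leave the transmitted path at depth $j$. Given the transmitted path and $\mathbf z$, each is uniform on the refinements of $\mathbf u_{j-1}$ of the required type. Its law is at most
$$2^{o(n)}\prod_iP_{U_\ell|U_{j-1}}(u_i|u_{j-1,i}),$$
so its expected value of $\kappa$ is at most $2^{o(n)}$. By Markov's inequality and the union bound, the probability that any of these nodes has $\kappa\ge2^{n(1-\delta/2)I_{j\ell}}$ is at most $2^{-n\delta I_{j\ell}/2+o(n)}$.

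With probability tending to one, the transmitted node thus uniquely maximizes $\prod_iP_{Z|U_\ell}(z_i|u_i)$ among the nodes at depth $\ell$, for every $\ell$. Since all $c_\ell\ge0$ and $c_d>0$, (14) shows that the transmitted leaf uniquely maximizes $V^n$. Averaging yields a deterministic code. ∎

*Capacity.* Given $K\in\mathcal K(P,B)$, let $K_\eta(z|y)=(1-\eta)K(z|y)+\eta/2$. By convexity of mutual information, $K_\eta\in\mathcal K(P,B)$. Lemma 3 applies to the DMC $WK_\eta$, and App. B gives $C(P,B)\ge\Lambda(P\times WK_\eta)$. Letting $\eta\to0$ and using the continuity of $\Lambda$ proves (7).

*Exponent.* Put $M=\lceil2^{nR}\rceil$ and $L=\lfloor2^{nB}\rfloor$. By (7), $E(R,B)\le R-C(B)<R$, so a minimizer $Q$ of $E(R,B)$ has $\Lambda(Q_{XZ})>0$. Mix $Q_{Z|XY}$ with a small amount of the uniform law. This makes $Q_{Z|X}$ positive, keeps $\Lambda>0$, and changes the objective arbitrarily little. Let $Q_n\to Q$ be types with the same support as this perturbed $Q$.

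From the covering map for $Q_{n,YZ}$, keep the $L$ values with the largest preimages, or all values if there are fewer. Map every other $\mathbf y$ to a retained value. For this relay,
$$N_{Q_n}\ge2^{n[H_Q(Y)-|I_Q(Y;Z)-B|^+]-o(n)},$$
so (9) gives $p(Q_n)\ge2^{-nF_B(Q)-o(n)}$.

Given $J=Q_n$, the output is uniform on the shell, by Lemma 1. Fix a small $\delta>0$. Lemma 3 and expurgation give $M'\ge2^{n(\Lambda(Q_{XZ})-\delta)}$ codewords, each decoded correctly with conditional probability at least $\frac12$.

If $M'\ge M$, keep $M$ of them. Otherwise, fill the codebook with copies of one codeword, which does not affect the other $M'-1$ messages. After interleaving,
$$1-P_e\ge\frac{\min\{M,M'-1\}}{2M}\,p(Q_n)\ge2^{-n[F_B(Q)+|R-\Lambda(Q_{XZ})|^++\delta]-o(n)}.$$
Letting $\delta$ and the perturbation tend to zero matches (4) and completes the proof. ∎
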